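\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Monotonicity of optimal wealth, comparison of decoupling fields and continuity of prices in locally bounded markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider utility maximization on the real line with a bounded random endowment. The market consists of finitely many locally bounded assets on a separable probability space and admits an equivalent local martingale measure. We prove that four properties are equivalent, when each is required for all utilities, endowments and equivalent beliefs covered by the standard duality theory: the optimal wealth is nondecreasing in the initial capital; the decoupling field obeys a comparison theorem; the marginal value function obeys an $L^1$-contraction; the variance-optimal signed martingale measure is nonnegative. They hold if and only if the jumps of the prices satisfy an explicit geometric condition. They also hold if and only if the market can be embedded in a market with countably many continuous prices, in which every original square integrable claim has the same best hedge.
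\end{abstract}

\section{Introduction}

Let the discounted prices of $d$ assets be given by a locally bounded $\R^d$-valued semimartingale $S$ on a probability space $(\Omega,\mathcal F,P)$, whose filtration $(F_t,\ t\in[0,T])$ satisfies the usual conditions. Throughout, $F_0$ is trivial, $\mathcal F=F_T$ is countably generated up to null sets, and the set $\mathcal M^e$ of equivalent local martingale measures is not empty. Neither $S$ nor the filtration is assumed to be continuous.

A utility function is a strictly concave, increasing $C^1$ function $U:\R\to\R$ with $U'(-\infty)=\infty$, $U'(\infty)=0$ and
$$
\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1,\qquad \liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1 .
$$
Its conjugate is $\wt U(y)=\sup_x(U(x)-xy)$.

\medskip
{\bf Definition 1.} An \emph{investor} is a triple $(U,H,R)$, where $U$ is a utility function, $H$ is a bounded random variable (the endowment) and $R\sim P$ is a probability measure (the beliefs). We require that some $Q\in\mathcal M^e$ has finite entropy, that is, $E^R\wt U(dQ/dR)<\infty$.
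\medskip

Let $\K^t_b$ be the set of terminal values of bounded processes of the form $\int_t^{\cdot}\pi\,dS$, and put $\K_b=\K_b^0$. The value function of an investor is
$$
V(t,x)=\esssup_{k\in\K_b^t}E^R\big[U(x+k+H)\mid F_t\big],\qquad V(x)=V(0,x).
$$
It is $R$-integrable. We take a version which is concave in $x$ and write $V'$ for the right derivative in $x$.

We use the following result of Owen and \v Zitkovi\'c \cite{OZ}. For every $x$ there are a wealth process $X(x)=x+\pi\cdot S$, a number $y(x)>0$ and a measure $Q_x\in\mathcal M^e$ of finite entropy such that
\begin{equation}\label{oz}
V(x)=E^RU(X_T(x)+H),\qquad U'(X_T(x)+H)=y(x)\frac{dQ_x}{dR}.
\end{equation}
The optimal wealth $X(x)$ is a $Q_x$-martingale, and it is a supermartingale under every element of $\mathcal M^e$ of finite entropy. (In \cite{OZ} the value is a supremum over gains bounded from below. Since $S$ is locally bounded, truncation, stopping and Fatou's lemma show that bounded gains give the same value.)

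Suppose for a moment that $S=M+\int d\la M\ra\lambda$ is continuous. Horst et al.\ \cite{hor} described $X(x)$, in the Brownian setting, by a forward-backward system (FBSDE). Under regularity assumptions, Mania and Tevzadze \cite{MT18} identified the decoupling field of this system as
$$
u(t,x)=-\wt U'(V'(t,x))-x,
$$
where $V'$ solves the backward stochastic PDE
\begin{equation}\label{bspde}
dV'=\frac12\,\frac{\partial}{\partial x}\Big(\frac{(\varphi'+\lambda V')^Td\la M\ra(\varphi'+\lambda V')}{V''}\Big)+\varphi'dM+dL',\quad V'(T,x)=U'(x+H),
\end{equation}
with $L'$ orthogonal to $M$. Equation (\ref{bspde}) has the form of a scalar conservation law, and the solutions of the FBSDE play the role of its characteristics. This suggests three properties: the characteristics do not cross, solutions can be compared, and their $L^1$ distance is contracted. All three can be stated in terms of $X$ and $V$ alone, in any market and without any regularity.

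The first property is the basis of the method of stochastic flows of El Karoui and Mrad \cite{EM}. It was obtained in \cite[Proposition 1]{MT17}, with strict inequality, for continuous filtrations and bounded risk aversion under a further condition on the dual optimizer. Kramkov and S\^\i rbu \cite{KS} showed, for utilities on the half-line, that the derivative of the optimal wealth in $x$ solves a quadratic hedging problem. The question is therefore related to the sign of the variance-optimal martingale measure. This measure is nonnegative when $S$ is continuous (Schweizer \cite{Sch}; see also Delbaen and Schachermayer \cite{DS}), but it can be signed already in a one-period model.

Our goal is to find all markets in which these properties hold for every investor. Theorem 1 shows that the three properties are equivalent to each other and to nonnegativity of the variance-optimal measure for all beliefs. It also gives a necessary and sufficient condition on the jumps of $S$. Many markets with jumps, complete and incomplete, satisfy this condition. Theorem 2 shows that each of them can be embedded in a market with countably many continuous prices without changing any hedge. In this sense continuity of prices, the structural assumption of \cite{MT18}, is necessary as well as sufficient, and we obtain a converse to the result of \cite{Sch,DS}.

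The finite-dimensional ancestor of our criterion is Duffin's theorem \cite{Du}: the directions of the currents in an electrical network are independent of the resistances exactly when the network is series-parallel. We borrow his word ``confluent''; see \cite{GV} for related comparative statics of network flows. The stopping argument in Step 1 below is that of \cite{DS,Ho}, the passage from comparison to contraction is due to Crandall and Tartar \cite{CT}, and Step 5 follows the expansion in \cite{KS}. Section 3 uses a theorem on Boolean functions \cite{Gu,KLN} and the duality between zigzag martingales and biconvex functions \cite{AH,Pe}.

\section{Relations between monotonicity, comparison and the jumps of $S$}

Fix $Q\in\mathcal M^e$ and write $E=E^Q$. Let $\K$ be the space of terminal values of square integrable $Q$-martingales of the form $\pi\cdot S$. It is closed in $L^2(Q)$, and $\K_b=\K\cap L^\infty$ is dense in it. Define $\N$ by the orthogonal decomposition
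$$
L^2(Q)=\R\oplus\K\oplus\N .
$$
For $R\sim P$ let $\xi^R$ be the element of least norm in the $L^2(R)$-closure of $1+\K_b$. It is the only element of this closure which is $R$-orthogonal to $\K_b$. If $\xi^R\neq0$, then $\xi^R/E^R\xi^R$ is the density of the variance-optimal signed martingale measure for $R$.

Let $S^c$ be the continuous martingale part of $S$ under $Q$, let $\mu$ be the jump measure of $S$ and $\nu$ its compensator. There is a predictable increasing process $A$ such that
$$
d\la S^c\ra_t=c_t\,dA_t,\qquad \nu(dt,dz)=\nu_t(dz)\,dA_t
$$
(see \cite[II.2.9]{JS}). The measures $\nu_t$ have bounded supports and finite second moments. Where $\Delta A_t>0$ we have $c_t=0$, and
$$
\eta_t=\Delta A_t\,\nu_t+\big(1-\Delta A_t\,\nu_t(\R^d)\big)\delta_0
$$
is the conditional law of $\Delta S_t$ given $F_{t-}$. It has mean zero.

\medskip
{\bf Definition 2.} A set $\Sigma\subset\R^d$ is \emph{confluent} if for every finite $B\subset\Sigma$
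$$
0\in\aff B\quad\Longrightarrow\quad 0\in\conv B,
$$
where $\aff$ and $\conv$ denote the affine and the convex hull. We say that $S$ has \emph{confluent jumps} if the following holds $dQ\,dA$-almost everywhere.

(i) If $\Delta A_t>0$, the support of $\eta_t$ is confluent.

(ii) If $\Delta A_t=0$, the support $\Sigma_t$ of $\nu_t$ is finite, $\spn\Sigma_t\cap\ran c_t=\{0\}$, and $\Sigma_t\cup\{-\eps m_t\}$ is confluent for every $\eps>0$, where $m_t=\int z\,\nu_t(dz)$.
\medskip

Confluence says that any set of price moves which carries a signed martingale measure also carries a true one. The vector $-m_t$ is the drift between jumps. The definition does not depend on the choice of $A$, and every continuous $S$ satisfies it.

\medskip
{\bf Definition 3.} A \emph{continuous version} of the market consists of a filtered probability space $(\wt\Omega,(\wt F_t)_{t\le T},\wt Q)$, a sequence of continuous square integrable martingales $\wt S^i$ on it, and a measure preserving embedding of $(\mathcal F,Q)$ into $(\wt F_T,\wt Q)$ modulo null sets, such that
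$$
\K\subset\wt\K,\qquad \N\perp\wt\K .
$$
Here $\wt\K$ is the closed subspace of $L^2(\wt Q)$ spanned by the terminal values of stochastic integrals of bounded predictable processes with respect to the $\wt S^i$.
\medskip

Thus each claim in $L^2(Q)$ has the same projection on $\K$ and on $\wt\K$. Conditional expectation given $\mathcal F$ maps $\wt\K$ onto $\K$. By Jensen's inequality, every investor then has the same value function $V(x)$ in the two markets.

\medskip
{\bf Theorem 1.} {\it Under the assumptions of Section 1 the following are equivalent.

{\rm a)} For every investor and all $x_1<x_2$, a.s.\ $X_t(x_1)\le X_t(x_2)$ for all $t\in[0,T]$.

{\rm b)} For any investors $(U,H_1,R)$ and $(U,H_2,R)$ with $H_1\le H_2$ and any $t$, a.s.\ $V_1'(t,\cdot)\ge V_2'(t,\cdot)$, that is, $u_1(t,\cdot)\le u_2(t,\cdot)$.

{\rm c)} For any investors $(U_1,H_1,R)$ and $(U_2,H_2,R)$ and any $t$, a.s.
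$$
\int_\R\big(V_1'(t,x)-V_2'(t,x)\big)^+dx\le E^R\Big[\int_\R\big(U_1'(x+H_1)-U_2'(x+H_2)\big)^+dx\,\Big|\,F_t\Big].
$$

{\rm d)} $\xi^R\ge0$ for every probability measure $R\sim P$.

{\rm e)} $S$ has confluent jumps.

{\rm f)} The market has a continuous version.

\noindent In particular, {\rm e)} and {\rm f)} do not depend on the choice of $Q$.}
\medskip

{\it Proof.} The implication e)$\Rightarrow$f) is Theorem 2, which is proved independently in Section 3. Let b$_0$) be property b) for $t=0$, and let d$_0$) be property d) for those $R$ for which $\log(dR/dQ)$ is bounded. Clearly c)$\Rightarrow$b)$\Rightarrow$b$_0$) and d)$\Rightarrow$d$_0$). It remains to show that f) implies a) and d), that e) implies c), and that a)$\Rightarrow$b$_0$)$\Rightarrow$d$_0$)$\Rightarrow$e).

\medskip
\emph{Step 1. An exchange property.} Assume f). We claim that for $x>0$
\begin{equation}\label{ex}
\text{for every }\xi\in x+\K_b\text{ there is }D\in x+\K_b\text{ with }0\le D\le\xi^+ .
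\end{equation}
Indeed, the martingale $\wt E[\xi\mid\wt F_t]$ is continuous and starts at $x$. Stop it at its first zero. The terminal value belongs to $x+\wt\K$, is nonnegative, and equals either $0$ or $\xi$. Its conditional expectation given $\mathcal F$ is the required $D$.

Now let $x_1<x_2$ and $\xi_i\in x_i+\K_b$, and apply (\ref{ex}) to $\xi_2-\xi_1$. Then $\xi_1+D\in x_2+\K_b$ and $\xi_2-D\in x_1+\K_b$. On $\{D>0\}$ we have $\xi_1\le\xi_2-D$. Hence, for random concave $C^1$ functions $f,g$ with $f'\ge g'$,
\begin{equation}\label{swap}
f(\xi_1+D)+g(\xi_2-D)\ge f(\xi_1)+g(\xi_2).
\end{equation}

\emph{Step 2. {\rm f)} implies {\rm d)} and {\rm a)}.} By (\ref{ex}), the $L^2(R)$-norm on $1+\K_b$ has a nonnegative minimizing sequence. This sequence converges to $\xi^R$, which gives d).

Fix an investor and put $f(x)=U(x+H)$. By (\ref{oz}), for $\xi\in x+\K_b$
$$
V(x)-E^Rf(\xi)=E^R\big[f(X_T(x))+f'(X_T(x))(\xi-X_T(x))-f(\xi)\big].
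$$
Since $f$ is strictly concave, every maximizing sequence converges to $X_T(x)$ in probability. Take maximizing sequences $\xi_1^j$ and $\xi_2^j$ for $x_1<x_2$. By (\ref{swap}) with $g=f$, the sequence $\xi_1^j+D^j$ is maximizing for $x_2$. As $D^j\ge0$, we get $X_T(x_1)\le X_T(x_2)$. Under $Q_{x_1}$ the process $X(x_1)$ is a martingale and $X(x_2)$ is a supermartingale, so the inequality holds at all times.

\medskip
\emph{Step 3. {\rm e)} implies {\rm c)}.} Fix $t$. The process $S-S_{\cdot\wedge t}$ also has confluent jumps. By Theorem 2, Step 1 applies with $\K_b^t$ in place of $\K_b$.

Put $f_i(x)=U_i(x+H_i)$ and $\Lambda=\int(f_1'-f_2')^+dx$. It suffices to work on sets $B\in F_t$ with $E^R[1_B\Lambda]<\infty$. On such a set let
$$
f_3(x)=f_2(x)+\int_{-\infty}^x(f_1'-f_2')^+dz .
$$
This function is concave and $f_3'=\max(f_1',f_2')$. Define $V_3$ from $f_3$ in the same way as $V_1,V_2$ are defined from $f_1,f_2$. Strategies can be pasted along sets of $F_t$, so
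$$
E^R[1_BV_i(t,x)]=\sup_{k\in\K_b^t}E^R[1_Bf_i(x+k)].
$$
By (\ref{swap}), $E^R[1_B(V_3-V_i)(t,x)]$ is nondecreasing in $x$ for $i=1,2$. Since $B$ is arbitrary, $V_3'\ge\max(V_1',V_2')$ at time $t$. Moreover $0\le V_3-V_2\le E^R[\Lambda\mid F_t]$. Therefore
$$
\int(V_1'-V_2')^+dx\le\int(V_3'-V_2')\,dx\le E^R[\Lambda\mid F_t].
$$

\emph{Step 4. {\rm a)} implies {\rm b$_0$)}.} Let $h=H_2-H_1\ge0$. Let $v(x,s)$ and $X^s(x)$ be the value and the optimal wealth for the endowment $H_1+sh$. The function $v(x,\cdot)$ is finite and concave. By (\ref{oz}) and concavity of $U$,
$$
E^R\big[U'(X_T^s(x)+H_1+sh)\,h\big]
$$
is a supergradient of it at $s$. By a), this expression is nonincreasing in $x$. Integrating over $s\in[0,1]$, we see that $V_2(x)-V_1(x)$ is nonincreasing.

\medskip
\emph{Step 5. {\rm b$_0$)} implies {\rm d$_0$)}.} Let $R=W\cdot Q$ with $\log W$ bounded. Choose a $C^2$ utility function whose risk aversion $-U''(x)/U'(x)$ equals $x$ on a compact subinterval of $(0,\infty)$ containing the values of $W$, and is constant on each side of this interval. Let $H=W$, and take beliefs whose density with respect to $Q$ is proportional to $1/U'(H)$. This defines an investor. Put
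$$
r(z)=z-\frac{U(H+z)-U(H)}{U'(H)},\qquad r_\eps(z)=\eps^{-2}r(\eps z),
$$
and, for bounded $h\ge0$,
$$
J_\eps(x,h)=\inf_{k\in\K_b}E\,r_\eps(x+k+h).
$$
Up to a fixed increasing affine transformation, the value for the capital $\eps x$ and the endowment $H+\eps h$ is $\eps(x+Eh)-\eps^2J_\eps(x,h)$. Also $J_\eps(0,0)=0$. Hence b$_0$) gives
\begin{equation}\label{J}
J_\eps(1,h)-J_\eps(1,0)-J_\eps(0,h)\ge0 .
\end{equation}

As $\eps\to0$, the convex functions $r_\eps(z)$ tend to $Wz^2/2$ and their conjugates $r_\eps^*(z)$ tend to $z^2/(2W)$. The convergence is uniform in $\omega$ and for bounded $z$. We claim that $J_\eps(x,h)$ tends to
$$
J(x,h)=\frac12\min_{k\in\K}E\,W(x+k+h)^2=\max_{\rho\in\K^\perp}E\Big[\rho(x+h)-\frac{\rho^2}{2W}\Big].
$$
The upper bound follows from the density of $\K_b$ in $\K$. For bounded $\rho\in\K^\perp$ we have $J_\eps(x,h)\ge E[\rho(x+h)-r_\eps^*(\rho)]$, so the lower bound follows if such $\rho$ are dense in $\K^\perp$.

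An element of $L^2(Q)$ orthogonal to all of them lies in the $L^1$-closure of $\K$, by the Hahn--Banach theorem. By Yor's theorem \cite{Yor}, the terminal values of uniformly integrable martingales $\pi\cdot S$ form a closed subspace of $L^1(Q)$. So this element lies in $\K$, and the claim follows.

In the limit (\ref{J}) reads $E[W\xi^Rh]\ge0$. Since $h\ge0$ is arbitrary, $\xi^R\ge0$.

\medskip
\emph{Step 6. A local form of {\rm d$_0$)}.} A \emph{tilt} is a pair $(\beta,w)$, where $\beta\in\R^d$ and $w:\R^d\to(0,\infty)$ is continuous, equals $1$ near the origin and has bounded logarithm. Put
$$
G_t=c_t+\int zz^Tw\,d\nu_t,\qquad b_t=c_t\beta+\int z(w-1)\,d\nu_t,\qquad p_t=-G_t^+b_t,
$$
where $G^+$ is the pseudoinverse. The range of $G_t$ is $\ran c_t+\spn\supp\nu_t$. It contains $b_t$ and does not depend on the tilt. We show that d$_0$) implies, $dQ\,dA$-a.e.,
\begin{equation}\label{loc}
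1+p_t^Tz\ge0\quad\text{for all }z\in\supp\nu_t .
\end{equation}

Suppose not. Then with positive probability $p_t^T\Delta S_t<-1$ for some $t$. Let
$$
\Gamma=\{|p|\le j\}\cap(s,T],\qquad N=(1_\Gamma p)\cdot S,\qquad \sigma=\inf\{t:\Delta N_t\le-1\}.
$$
A c\`adl\`ag path has finitely many jumps of size at least one. We can therefore choose an integer $j$ and a rational $s$ so that $\sigma\le T$ and $\Delta N_\sigma<-1$ with positive probability. On this event $\mathcal E(N)_\sigma<0$.

Let $\bar w_t=1+\Delta A_t\int(w-1)\,d\nu_t$, which lies between $\inf w$ and $\sup w$. Define
$$
Z=\mathcal E\Big(1_\Gamma\beta\cdot S^c+1_\Gamma\frac{w-1}{\bar w}*(\mu-\nu)\Big),\qquad
a=\int1_\Gamma\frac{b}{\bar w}\,dA,\qquad \kappa=\int1_\Gamma\frac{p^TGp}{\bar w}\,dA .
$$
On $\Gamma$ we have $Z/Z_-=w(\Delta S)/\bar w$. On $\Gamma\cap\{\Delta A>0\}$,
$$
1-\Delta\kappa=\frac1{\bar w}\int(1+p^Tz)^2w\,d\eta\ge\frac{\inf w}{\sup w},
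$$
because $\eta$ has mean zero. Hence $\log Z$, $\log\mathcal E(-\kappa)$ and $\mathcal E(N)$ are locally bounded. Choose a stopping time $\tau\le\sigma\wedge T$ up to which they are bounded and for which $Q(\mathcal E(N)_\tau<0)>0$. Stop $Z,a,\kappa$ and $N$ at $\tau$.

By Girsanov's theorem, under $Z_T\cdot Q$ the processes $S-a$, $N+\kappa$ and $[N,S]+a$ are local martingales; for the last two we use $Gp=-b$. The bounded process $Y=\mathcal E(N)/\mathcal E(-\kappa)$ satisfies
$$
dY=\frac{Y_-}{1-\Delta\kappa}\,(dN+d\kappa),
$$
so it is a martingale under this measure. The compensator of $[\kappa,S]$ is $\int\Delta\kappa\,da$, and therefore that of $[Y,S]$ is $-\int Y_-\,da$. It follows that $YS$ is a local martingale under $Z_T\cdot Q$.

Thus $ZY$ is a bounded $Q$-martingale strongly orthogonal to $S$. This means that
$$
E\big[W\,\mathcal E(N)_T\,k\big]=0\quad\text{for all }k\in\K,\qquad W=Z_T/\mathcal E(-\kappa)_T .
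$$
Since $\mathcal E(N)_T\in1+\K_b$, it equals $\xi^R$ for $R=W\cdot Q/EW$. This contradicts d$_0$).

We have proved (\ref{loc}) for each tilt. The vector $p_t$ is continuous in $\beta$, and in $w$ for locally uniform convergence of functions equal to $1$ on a common neighbourhood of the origin. Using a countable dense family, we obtain one null set outside which (\ref{loc}) holds for all tilts.

\medskip
\emph{Step 7. Inequality {\rm(\ref{loc})} implies {\rm e)}.} Fix $(t,\omega)$ outside this null set and omit it from the notation.

We use the following observation. Let $\Sigma$ be a compact set whose affine hull is a linear space $L$. For a finite measure $\theta$ on $\Sigma$ whose support spans $L$, let $p(\theta)\in L$ minimize $\int(1+p^Tz)^2d\theta$. This vector is continuous under weak convergence of such measures. Suppose that, for every affine basis $B\subset\Sigma\setminus\{0\}$ of $L$, the counting measure on $B$ is a weak limit of measures $\theta$ with $1+p(\theta)^Tz\ge0$ on $B$. Then $\Sigma$ is confluent.

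Indeed, in the limit $\sum_{z\in B}(1+p^Tz)z=0$, with coefficients that are nonnegative and not all zero. So the origin has nonnegative barycentric coordinates in every affine basis contained in $\Sigma$; this is trivial for bases containing $0$. Every affinely independent subset of $\Sigma$ extends to such a basis, and confluence follows.

Let $\Delta A>0$. Then $p=p(w\eta)$. Take for $w-1$ large narrow bumps at the points of $B$. Suitable multiples of $w\eta$ converge to the counting measure on $B$, so the observation gives (i).

Let $\Delta A=0$, and put $\Sigma=\supp\nu$ and $G_0=c+\int zz^Td\nu$. If $\nu=0$ there is nothing to prove. Suppose that a vector $e$ has the property that for every $s>0$ there are tilts with $G\to G_0$ and $b\to se$. Letting $s\to\infty$ in (\ref{loc}), we get
\begin{equation}\label{e}
z^TG_0^+e\le0\quad\text{for all }z\in\Sigma .
\end{equation}
If $e\in\ran c\cap\spn\Sigma$, this applies to both $e$ and $-e$, with $w=1$. Then $e^TG_0^+e=0$, so $e=0$.

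Next suppose that nonzero points $z_j\in\Sigma$ tend to $0$. We may assume that $z_j/|z_j|\to e$. Take $\beta=0$, and for $w-1$ take a bump of $\nu$-integral $s/|z_j|$ supported within distance $|z_j|^2$ of $z_j$. Then $G\to G_0$ and $b\to se$. By (\ref{e}), $e^TG_0^+e\le0$, which is impossible for a unit vector in $\ran G_0$. So $\Sigma$ is a compact set not containing $0$, and $\nu$ is finite. Put $m=\int z\,d\nu$.

Take $\beta=0$. The equation $Gp=-b$ reads
$$
cp+\Big(\int z(1+p^Tz)\,w\,d\nu-m\Big)=0 .
$$
The two terms lie in $\ran c$ and in $\spn\Sigma$, so both vanish. Every finite measure on $\Sigma$ is a weak limit of measures $w\nu$. Let $\theta$ be a finite measure on $\Sigma$ whose support spans $\spn\Sigma$, and put $C=\int zz^Td\theta$ and $\bar z=\int z\,d\theta$. Approximating $\theta/\gamma$ by measures $w\nu$, we obtain from (\ref{loc})
\begin{equation}\label{gam}
1+z^TC^+(\gamma m-\bar z)\ge0\quad\text{for all }z\in\Sigma,\ \gamma>0 .
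\end{equation}
In particular $z^TC^+m\ge0$ on $\Sigma$, and hence $\bar z^TC^+m\ge0$.

Fix $\eps>0$. The set $\Sigma\cup\{-\eps m\}$ is the support of the measure $\eps\nu+\delta_{-\eps m}$, which has mean zero. So its affine hull is $\spn\Sigma$. For $s>0$ let $q=p(\theta+s\delta_{-\eps m})$ and $\gamma=s\eps(1-\eps q^Tm)$. The first order condition gives
$$
q=C^+(\gamma m-\bar z),\qquad \gamma\,(1+s\eps^2m^TC^+m)=s\eps\,(1+\eps\bar z^TC^+m)>0 .
$$
Thus $\gamma>0$. Then $1+q^Tz\ge0$ on $\Sigma$ by (\ref{gam}), and at $z=-\eps m$ by the definition of $\gamma$. The measures $\theta+s\delta_{-\eps m}$ approximate the counting measure on any affine basis in $\Sigma\cup\{-\eps m\}$, so this set is confluent. By Lemma 1 below it is finite. This proves (ii). \qed

\medskip
{\bf Remark 1.} For continuous $S$, the setting of \cite{MT18}, Theorem 1 gives the comparison theorem for the decoupling field and the $L^1$-contraction suggested by (\ref{bspde}). No second derivative of $U$, no regularity of $V$ and no continuity of the filtration is needed.

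\medskip
{\bf Remark 2.} The necessity of e) uses the freedom to vary the utility, the endowment and the beliefs. It is not a statement about a single investor. For exponential utility, for instance, $X(x)=x+X(0)$ in every market.

\section{A continuous version of the market}

We first describe confluent sets. Let $\phi$ be a nonconstant, nondecreasing, $\{0,1\}$-valued function on the subsets of a finite set $\Sigma$. A \emph{minterm} is a minimal set $D$ with $\phi(D)=1$. A \emph{maxterm} is a minimal set $G$ with $\phi(\Sigma\setminus G)=0$. We use the following theorem of Gurvich \cite{Gu} and of Karchmer, Linial, Newman, Saks and Wigderson \cite{KLN}: \emph{if every minterm meets every maxterm in exactly one point, then $\phi$ is given by a formula in the operations AND and OR in which no variable occurs twice.}

\medskip
{\bf Lemma 1.} {\it Let $\eta\ne\delta_0$ be a probability measure on $\R^d$ with mean zero and bounded confluent support $\Sigma$. Then $\Sigma$ has at most $2d+1$ points, and there are $z_1,z_2\in\Sigma$ and $p\in\R^d$ such that
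\begin{equation}\label{bin}
p^Tz_1>0>p^Tz_2,\qquad p^Tz=0\ \text{ for all other }z\in\Sigma .
\end{equation}
If the masses at $z_1$ and $z_2$ are moved to their barycentre, the support remains confluent.}
\medskip

{\it Proof.} Suppose first that $\Sigma$ is finite. We may assume that it spans $\R^d$, so that $0$ is an interior point of $\conv\Sigma$. Let $\phi(B)=1$ if $0\in\aff B$, and $\phi(B)=0$ otherwise.

A minterm $D$ is affinely independent. By confluence it carries a unique probability $q_D$ of mean zero, and $q_D>0$ on $D$. The $q_D$ are the vertices of the polytope of probabilities on $\Sigma$ with mean zero. Since $\eta$ has full support, every point belongs to a minterm, and the $q_D$ span the space of signed measures $q$ on $\Sigma$ with $\int z\,dq=0$.

If $G$ is a maxterm, then by minimality each of its points lies in the affine hull of $(\Sigma\setminus G)\cup\{0\}$ but not in that of $\Sigma\setminus G$. Hence $\aff(\Sigma\setminus G)$ is a hyperplane $\{\ell_G=0\}$, where $\ell_G$ is affine, $\ell_G(0)=1$, and $\ell_G\neq0$ on $G$. Each facet of $\conv\Sigma$ gives a maxterm, so the functions $\ell_G$ span all affine functions.

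Let $\ell$ be a nonconstant affine function with $\ell(0)>0$, whose zeros in $\Sigma$ affinely span $\{\ell=0\}$. Then $\ell\ge0$ on $\Sigma$. Indeed, if $\ell(z)\ne0$, then $z$ and these zeros affinely span $\R^d$. By confluence their convex hull contains $0$, so $\ell(z)>0$. In particular $\ell_G>0$ on $G$.

Take a minterm $D$ and a maxterm $G$. They intersect, so $D$ can be extended to an affine basis by points of $\Sigma\setminus G$. Let $\ell_z$ be the barycentric coordinate functions of this basis. For $z\in D$ we have $\ell_z(0)=q_D(z)>0$, and hence $\ell_z\ge0$ on $\Sigma$. In the identity
$$
\ell_G=\sum_{z\in D\cap G}\ell_G(z)\,\ell_z
$$
the coefficients are positive. So each $\ell_z$ in the sum vanishes on $\Sigma\setminus G$ and is a multiple of $\ell_G$. It follows that $D\cap G$ is a single point $z$. Evaluating the identity at $0$ gives
\begin{equation}\label{one}
\ell_G(z)\,q_D(z)=1 .
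\end{equation}

By the theorem quoted above, $\phi$ is given by a formula in which every point of $\Sigma$ occurs exactly once. Consider an innermost operation, applied to two points $z_1\neq z_2$.

Suppose that it is OR. Then each maxterm contains both points or neither. Fix minterms $D_i\ni z_i$. By (\ref{one}), the equality $q_{D_1}(z_1)\ell(z_1)=q_{D_2}(z_2)\ell(z_2)$ holds for every $\ell=\ell_G$, hence for every affine $\ell$. This forces $z_1=z_2$, a contradiction.

So the operation is AND, and each minterm contains both points or neither. Fix maxterms $G_i\ni z_i$. By (\ref{one}), the function
$$
\ell_{G_1}(z_1)1_{\{z_1\}}-\ell_{G_2}(z_2)1_{\{z_2\}}
$$
has integral zero against every $q_D$, hence against every $q$ with $\int z\,dq=0$. It is therefore the restriction to $\Sigma$ of a linear function. This is (\ref{bin}).

By (\ref{bin}), every signed measure on $\Sigma$ with mean zero charges $z_1$ and $z_2$ in the same proportion as $\eta$ does. Let $B$ be a subset of the new support with $0\in\aff B$. Replace the barycentre, if it belongs to $B$, by $z_1$ and $z_2$, apply the confluence of $\Sigma$, and merge the two masses again. This gives $0\in\conv B$, so the new support is confluent. It lies in $p^\perp$ and has at least $|\Sigma|-2$ points. Induction on the dimension gives $|\Sigma|\le2d+1$.

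In general, $0$ lies in the relative interior of $\conv\Sigma$. So every finite subset of $\Sigma$ is contained in a finite subset which is the support of a probability of mean zero. The bound just proved shows that $\Sigma$ is finite. \qed

\medskip
A function of two vector variables is \emph{biconvex} if it is convex in each variable when the other is fixed.

\medskip
{\bf Lemma 2.} {\it Let $\eta$ be a probability with mean zero and finite confluent support $\Sigma$. Let $g:\Sigma\to\R^l$ satisfy $\int g\,d\eta=0$ and $\int zg^Td\eta=0$. Then for every biconvex $\Psi:\R^d\times\R^l\to\R$}
$$
\int\Psi(z,g(z))\,\eta(dz)\ge\Psi(0,0).
$$

{\it Proof.} We use induction on $|\Sigma|$. If $|\Sigma|=1$, then $\eta=\delta_0$ and $g=0$. Otherwise take $z_1,z_2,p$ from Lemma 1. The equalities $\int p^Tz\,d\eta=0$ and $\int(p^Tz)g\,d\eta=0$ give $g(z_1)=g(z_2)$. Move the two masses to their barycentre, keeping this value of $g$. By convexity in $z$, the integral does not increase.

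If the barycentre already belongs to $\Sigma$, replace the two values of $g$ at this point by their weighted mean. By convexity in the second variable, the integral again does not increase. The new pair $(\eta,g)$ satisfies the hypotheses and has a smaller support. \qed

\medskip
{\bf Lemma 3.} {\it Let $S$ have confluent jumps, and let $k\in\K^l$ and $n\in\N^l$. Then $E\Phi(k,n)\ge\Phi(0,0)$ for every biconvex $\Phi$ on $\R^l\times\R^l$ with $|\Phi(x,y)|\le C(1+|x|^2+|y|^2)$.}
\medskip

{\it Proof.} A finite biconvex function is continuous, so by mollification we may assume that $\Phi$ is smooth. Let $k_t=(\pi\cdot S)_t$ and $n_t=E[n\mid F_t]$, where $\pi$ is matrix valued. The semimartingale $\Phi(k_t,n_t)$ has an integrable supremum. It suffices to show that its predictable part of finite variation is increasing.

Enlarge $A$ so that it serves for the pair $(S,n)$. Let $\bar\nu_t(dz,dy)$ be the jump kernel of this pair, and write $d\la S^c,n^c\ra_t=e_t\,dA_t$. Since $n$ is strongly orthogonal to $S$,
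\begin{equation}\label{orth}
e_t+\int zy^T\,\bar\nu_t(dz,dy)=0 .
\end{equation}
The function
$$
\Psi(z,y)=\Phi(k_{t-}+\pi_tz,\,n_{t-}+y)-\Phi(k_{t-},n_{t-})-\nabla\Phi(k_{t-},n_{t-})\cdot(\pi_tz,y)
$$
is biconvex and vanishes to second order at the origin. By It\^o's formula, the density of the predictable part with respect to $dA$ is the sum of the usual second order term of the continuous parts and of $\int\Psi\,d\bar\nu_t$. Let $g(z)$ be the conditional mean of the jump of $n$, given that the jump of $S$ is $z$.

If $\Delta A_t>0$, there is no second order term. By convexity in $y$,
$$
\Delta A_t\int\Psi\,d\bar\nu_t\ge\int\Psi(z,g(z))\,\eta_t(dz).
$$
The martingale property of $n$ and (\ref{orth}) give the hypotheses of Lemma 2, so the right side is nonnegative.

Let $\Delta A_t=0$. The columns of $e_t$ lie in $\ran c_t$, and those of the integral in (\ref{orth}) lie in $\spn\Sigma_t$. Hence both matrices vanish. The second order term then contains no mixed derivatives of $\Phi$ and is nonnegative. The jumps with $z=0$ contribute a nonnegative amount, since $\Psi(0,y)\ge0$. The other jumps contribute at least $\int\Psi(z,g(z))\,d\nu_t$, and $\int zg^Td\nu_t=0$.

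For small $\eps$ let $\eta^\eps$ be the probability proportional to $\eps\nu_t+\delta_{-\eps m_t}$. Extend $g$ by zero to the point $-\eps m_t$, and put $\bar g=\int g\,d\eta^\eps=O(\eps)$. Lemma 2, applied to $\eta^\eps$ and $g-\bar g$, gives
$$
\eps\int\Psi(z,g(z)-\bar g)\,d\nu_t+\Psi(-\eps m_t,-\bar g)\ge0 .
$$
The last term is $O(\eps^2)$. Dividing by $\eps$ and letting $\eps\to0$, we obtain $\int\Psi(z,g(z))\,d\nu_t\ge0$. \qed

\medskip
{\bf Theorem 2.} {\it Under the assumptions of Section 1, if $S$ has confluent jumps, then the market has a continuous version.}
\medskip

{\it Proof.} A \emph{zigzag martingale} is a discrete time martingale $(x_j,y_j)$ in $\R^l\times\R^l$ on a finite filtered probability space, starting at the origin, such that at each step, on each atom of the past, at most one of the two components moves. The set $\mathcal Z$ of terminal laws of such martingales is convex.

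We claim that for $k\in\K^l$ and $n\in\N^l$ the law of $(k,n)$ lies in the closure of $\mathcal Z$ for the quadratic Wasserstein distance. This distance induces the topology generated by the continuous functions of at most quadratic growth. If the claim fails, the Hahn--Banach theorem gives such a function $f$ with
$$
Ef(k,n)<\Phi(0,0),\qquad\text{where }\ \Phi(x,y)=\inf_{\theta\in\mathcal Z}\int f(x+x',y+y')\,\theta(dx',dy').
$$
Clearly $\Phi\le f$. A step in one component may precede any choice of zigzag martingales, so $\Phi$ is biconvex. The inequalities
$$
\Phi(x,0)\ge2\Phi(0,0)-f(-x,0),\qquad \Phi(x,y)\ge2\Phi(x,0)-f(x,-y)
$$
show that $\Phi$ is finite and has at most quadratic growth. Lemma 3 gives $\Phi(0,0)\le E\Phi(k,n)\le Ef(k,n)$, a contradiction.

Choose sequences $(k^i)$ and $(n^i)$ whose linear spans are dense in $\K$ and $\N$, with $\sum_iE[(k^i)^2+(n^i)^2]<\infty$. For each $l$ take a zigzag martingale whose terminal law is within distance $1/l$ of the law of $(k^i,n^i)_{i\le l}$. Set its coordinates with $i>l$ equal to zero.

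Realize the outcome of each step as a function of the previous outcomes and of a new increment of a Brownian motion. Conditional expectations in the Brownian filtration give continuous martingales $x^{i,l},y^{i,l}$ with $\la x^{i,l},y^{j,l}\ra=0$ for all $i,j$. After a time change we may assume that
$$
\sum_i\big(\la x^{i,l}\ra_t+\la y^{i,l}\ra_t\big)=t\wedge\zeta_l,\qquad t\ge0,
$$
where the expectations of the times $\zeta_l$ are bounded.

Each coordinate is then tight in $C[0,\infty)$, and the $\zeta_l$ are tight. Along a subsequence they converge jointly in law to continuous processes $x^i,y^i$ and a finite time $\zeta$, after which these processes are constant. The terminal values $(x^i_\infty,y^i_\infty)_{i\ge1}$ have the law of $(k^i,n^i)_{i\ge1}$.

For fixed $i$ the squares of $x^{i,l}_\infty$ and $y^{i,l}_\infty$ are uniformly integrable, by Wasserstein convergence. By Jensen's inequality the same holds at all times, uniformly in $t$ and $l$. Hence $x^i$, $y^j$ and $x^iy^j$ are uniformly integrable martingales in the augmented natural filtration of the limit processes.

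The variables $k^i,n^i$ generate $\mathcal F$ up to null sets, because together with the constants they span a dense subspace of $L^2(Q)$. So the correspondence $k^i\mapsto x^i_\infty$, $n^i\mapsto y^i_\infty$ defines a measure preserving embedding of $\mathcal F$. Map $[0,\infty]$ increasingly onto $[0,T]$ and put $\wt S^i=x^i$. Then $\K\subset\wt\K$. Each $y^j$ is strongly orthogonal to each $\wt S^i$, so $\N\perp\wt\K$. \qed

\medskip
{\bf Remark 3.} Lemma 1 lists the possible jumps at predictable times. Start from $\{0\}$. At each stage choose a point and split it into two points on opposite sides of it, along a direction outside the span of the current set, either keeping or discarding the point itself. Every support in Lemma 1 arises in this way, and the merging argument in its proof shows that every set so obtained is confluent. Examples are the vertices of a simplex with the origin in its interior (a complete market) and the set $\{0,\pm e_1,\dots,\pm e_d\}$, which attains the bound $2d+1$.

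\medskip
{\bf Remark 4.} The continuous version constructed above has its own filtration and countably many assets. We do not claim that $d$ continuous assets suffice. Theorem 1 also says nothing about original markets with infinitely many assets.

\medskip
{\bf Corollary.} {\it Let the assumptions of Section 1 hold.

{\rm 1)} If $S$ has confluent jumps, in particular if $S$ is continuous, then for every investor $X_T(x)$ has a modification which is continuous and nondecreasing in $x$.

{\rm 2)} Let $d=1$. Properties {\rm a)--f)} hold if and only if the following is true $dQ\,dA$-a.e. Where $\Delta A_t>0$, the jump has at most one possible positive value and one possible negative value. Where $\Delta A_t=0$, either $\nu_t=0$; or $c_t=0$ and there is one jump size; or $c_t=0$, $m_t=0$ and there are two jump sizes of opposite signs.}
\medskip

{\it Proof.} 1) Put $\rho(x)=U'(X_T(x)+H)$. For $x_1<x_2$, the martingale and supermartingale properties stated after (\ref{oz}) give
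$$
E^R\big[(X_T(x_2)-X_T(x_1))(\rho(x_1)-\rho(x_2))\big]\le(x_2-x_1)(y(x_1)-y(x_2)).
$$
Sum over the dyadic partition of $[-j,j]$ with mesh $2^{-l}$. The right side tends to zero as $l\to\infty$. By Theorem 1, $X_T(\cdot)$ is a.s.\ nondecreasing on the dyadic numbers. Since $U'$ is strictly decreasing, a jump of this function in $(-j,j)$ would keep the sum inside the expectation bounded away from zero. By Fatou's lemma there is a.s.\ no jump. By a), the continuous extension is a modification of $X_T(x)$.

2) A subset of $\R$ is confluent exactly when it does not contain two distinct positive points or two distinct negative points. It remains to apply this to Definition 2. \qed

\end{document}
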